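# Multipliers and exact network stability criteria for linear systems with Preisach or Duhem hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable linear system in feedback with hysteresis. We show that Preisach operators with a nonnegative weight and a bounded slope admit Zames–Falb multipliers, provided that each time shift is accompanied by a Popov term proportional to its length. The resulting frequency condition gives convergence of all bounded solutions. It contains one-sided Popov and off-axis circle criteria and needs no sector condition.

The condition is exact for networks. For a stable scalar plant with nonnegative feedthrough, a multiplier exists if and only if all solutions converge in every finite network of copies of the plant coupled through saturating Preisach operators. For monotone Duhem operators with counterclockwise loops, the absence of periodic orbits in all such networks is equivalent instead to the classical two-parameter condition of Yakubovich. A third-order plant separates the two conditions. Necessity is not claimed for a single scalar loop.

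## I. Introduction

Piezoelectric actuators, magnetic cores and frictional contacts all exhibit hysteresis, and the operator that describes it is seldom known accurately. One usually knows a bound $k$ on its slope, and whether its loops run counterclockwise (CCW) or clockwise (CW). For a monotone CCW operator $u\mapsto y$ with stored energy $E$, this information reads
$$\dot y\,(\dot u-\dot y/k)\ge 0,\qquad \dot E\le u\dot y. \tag{1}$$
If the loop is closed by $u=-Gy$, these inequalities lead to the frequency condition
$$\operatorname{Re}\big[\overline{M(\omega)}\,(G(j\omega)+1/k)\big]\ge0\quad\text{for all }\omega>0, \tag{2}$$
with a multiplier of the form
$$M(\omega)=\sigma\omega^2+j\theta\omega,\qquad \sigma,\theta\ge0. \tag{3}$$

Criteria of this type go back to Yakubovich [2] and to Barabanov and Yakubovich [3]. The Popov criterion in [2] also requires a sector condition, which excludes loops that enclose the origin. Multivariable, passivity and circle-type versions appear in [4]–[8]. Ouyang and Jayawardhana [1] used storage functions of CCW and CW Duhem operators to design controllers without identifying the hysteresis. Their conditions fix the sign of $\operatorname{Im}G$, and so correspond to $M=j\omega$.

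Memoryless monotone nonlinearities admit the much larger class of O'Shea–Zames–Falb multipliers [9], [10]. These rest on a rearrangement inequality that fails for hysteresis. Extensions exist for stiction [11] and for nonlinearities with monotone bounds [12], but we know of none for the Preisach model. Two questions therefore arise. Does (1) exhaust what a multiplier can use? When is the resulting condition necessary?

The answers depend on the model. For a Preisach operator, the defect in the rearrangement inequality between two instants is at most the energy dissipated between them (Proposition III.1). This yields the multipliers
$$M(\omega)=\sigma\omega^2+j\theta\omega+\int\big(1-e^{j\omega\tau}+j|\tau|\omega\big)\,\nu(d\tau),\qquad \sigma,\theta\ge0,\ \nu\ge0. \tag{4}$$
Theorem IV.1 and Corollary IV.2 use them to prove convergence of bounded solutions when the plant is stable and has nonnegative feedthrough.

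Theorems IV.4 and IV.5 are the exact criteria summarized in Table I. They concern arbitrarily many copies of such a scalar plant, coupled through finitely many scalar operators of arbitrary finite slope. When the criterion fails, some network has a periodic orbit.

**Table I. Exact network criteria**

| Operators | Property of all networks | Equivalent condition |
|---|---|---|
| Saturating Preisach | Every solution converges | (2) with $k=\infty$ and a nonzero $M$ of the form (4) |
| Monotone CCW Duhem | No periodic oscillation | (2) with $k=\infty$ and a nonzero $M$ of the form (3) |

The closest converse result is due to Kharitenko and Scherer [14]. They proved that the discrete-time Zames–Falb test is exact for a uniform gain bound once the plant is replaced by arbitrarily many copies and the static nonlinearity is vector-valued. We borrow from them the idea of lifting and averaging over time shifts. Without lifting, their test is not exact [15].

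Two further ingredients are adapted from elsewhere. Inequality (8) below is a slope-dependent form of the stability condition for energetic rate-independent systems [16], and its forward half is Drucker's postulate [17]. The representation step in Proposition III.2 follows Courrège's argument for the positive maximum principle [18].

Section V gives a sufficient condition for CW hysteresis, Section VI applies it to PID control, and Section VII shows that the two rows of Table I differ.

## II. Preliminaries

### A. Feedback interconnection

A *network* of scalar operators $\Phi_i$ is a finite sum
$$\Phi(u)=\sum_i b_i\,\Phi_i(\langle b_i,u\rangle),\qquad b_i\in\mathbb R^d. \tag{5}$$
For Preisach operators this is the finite form of Mayergoyz's vector model [19]. We consider
$$\dot x=Ax-By,\qquad u=Cx-Dy,\qquad y=\Phi(u), \tag{6}$$
with $G(s)=C(sI-A)^{-1}B+D$. **Throughout, $A$ is Hurwitz and $D+D^T\ge0$.** If $G$ is scalar, *$d$ copies of $G$* means the diagonal system $GI_d$.

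Solutions are locally absolutely continuous on $[0,\infty)$. Our statements concern all solutions, so uniqueness plays no role. A solution *converges* if $x(t)$ and $y(t)$ have limits as $t\to\infty$. An *oscillation* is a solution in which $x$ and the outputs of all the $\Phi_i$ have a common period and $y$ is not constant. The letter $c$ denotes positive constants that may change from line to line.

### B. Multipliers

For $\tau\ne0$ put
$$m_\tau(\omega)=1-e^{j\omega\tau}+j|\tau|\omega,\qquad \kappa(\tau)=\operatorname{Re}m_\tau(1)+\operatorname{Im}m_\tau(1).$$
The weight $\kappa(\tau)$ is comparable to $\tau^2$ on $(0,1]$ and to $|\tau|$ elsewhere. Moreover, $|m_\tau(\omega)|\le c\,\kappa(\tau)(1+\omega^2)$.

Let $\mathcal M$ be the cone of functions (4), where $\nu$ is a nonnegative measure on $\mathbb R\setminus\{0\}$ with $\int\kappa\,d\nu<\infty$. For $\omega>0$, every term of (4) has nonnegative real and imaginary parts. Each nonzero element of $\mathcal M$ is a positive multiple of an element of
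$$\mathcal M_1=\{M\in\mathcal M:\operatorname{Re}M(1)+\operatorname{Im}M(1)=1\}.$$

**Lemma II.1.**

(a) $\mathcal M_1$ is compact for locally uniform convergence.

(b) $\mathcal M$ contains $\omega^2/(\lambda-j\omega)$ for every $\lambda>0$. For every $\varphi\in[0,\pi/2]$, it contains a nonzero function with constant argument $\varphi$ on $\omega>0$.

(c) Let $g:(0,\infty)\to\mathbb C$ be bounded, with $|\operatorname{Im}g(\omega)|\le c\omega$. Suppose that $\operatorname{Re}[\overline Mg]\ge0$ for some nonzero $M\in\mathcal M$. Then for every $\varepsilon>0$ there is $M'\in\mathcal M$ with $\theta>0$ such that $\operatorname{Re}[\overline{M'}(g+\varepsilon)]\ge0$.

*Proof.* (a) The functions $m_\tau/\kappa(\tau)$ tend to $\omega^2$ as $\tau\downarrow0$, and to $j\omega$ as $\tau\uparrow0$ or $|\tau|\to\infty$. Together with these two limits they form a compact set. The elements of $\mathcal M_1$ are the barycentres of the probability measures on this set, and these measures form a weakly compact family.

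(b) The measure $\nu=\lambda^2e^{-\lambda\tau}d\tau$ on $\tau>0$ gives $\omega^2/(\lambda-j\omega)$. Integrating against $\lambda^{-\gamma}d\lambda$, with $0<\gamma<1$, gives a positive multiple of $e^{j\pi\gamma/2}\omega^{2-\gamma}$. The corresponding measure is a multiple of $\tau^{\gamma-3}d\tau$, which integrates $\kappa$. The arguments $0$ and $\pi/2$ are given by $\omega^2$ and $j\omega$.

(c) If $\theta>0$, take $M'=M$. Otherwise take $M'=M+j\delta\omega$, so that
$$\operatorname{Re}[\overline{M'}(g+\varepsilon)]\ge\varepsilon\operatorname{Re}M+\delta\omega\operatorname{Im}g.$$
A small $\delta>0$ works once we show that $-\omega\operatorname{Im}g\le c\operatorname{Re}M$. This is immediate if $\sigma>0$.

If $\nu\ne0$, there is $\omega_1>0$ such that $\operatorname{Re}M\ge c\omega^2$ on $(0,\omega_1]$ and $\operatorname{Im}M\ge c\omega$ on $[\omega_1,\infty)$. The first bound settles $\omega\le\omega_1$. For $\omega\ge\omega_1$, use the second together with $-\operatorname{Im}M\operatorname{Im}g\le\operatorname{Re}M\,\sup|g|$. ∎

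## III. Hysteresis operators

### A. Preisach operator

For $\alpha<\beta$, the relay $r_{\alpha\beta}(t)\in\{0,1\}$ equals $1$ when $u(t)\ge\beta$, equals $0$ when $u(t)\le\alpha$, and otherwise keeps its value. Initial states are measurable in $(\alpha,\beta)$ and consistent with $u(0)$. A *Preisach operator of slope at most $k$* is given by
$$y(t)=y_0+\int\big(r_{\alpha\beta}(t)-r_{\alpha\beta}(0)\big)\,\mu(d\alpha,d\beta).$$
Here $\mu$ is a nonnegative measure on some strip $\{0<\beta-\alpha\le w\}$, and both of its marginals have densities at most $k$. The operator is *saturating* if $\mu$ is finite. This class contains backlash and all Preisach operators with a bounded, compactly supported, nonnegative density.

A Preisach network has *slope at most $k$* if its elements have slopes at most $k_i>0$ with $\sum_ik_ib_ib_i^T\le kI$.

**Proposition III.1.** Let $\Phi$ be a Preisach network of slope at most $k$. Let $u$ be locally absolutely continuous, and put $y=\Phi(u)$ and $v=u-y/k$. Then $y$ is locally absolutely continuous. There are a function $F$ and a nondecreasing function $W$, with $W(0)=0$, such that for all $s,t\ge0$
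$$\int_0^t\langle v,\dot y\rangle=F(t)-F(0)+W(t), \tag{7}$$
$$\langle v(t),y(t)-y(s)\rangle\ge F(t)-F(s)-|W(t)-W(s)|. \tag{8}$$
If $u$ is bounded, so are $y$ and $F$. If $W$ is bounded as well, then $y(t)$ converges.

*Proof.* Consider first one scalar operator. A relay switches up only at $u=\beta$ and down only at $u=\alpha$. Hence $|y(t)-y(s)|\le k\int_s^t|\dot u|$ for $s<t$.

Let $V_{\alpha\beta}(t)$ count the switchings in $(0,t]$. Banach's indicatrix formula gives $\int V(t)\,d\mu\le2k\int_0^t|\dot u|$. Define
$$E(t)=\int\tfrac{\alpha+\beta}2\,(r(t)-r(0))\,d\mu,\qquad W(t)=\int\tfrac{\beta-\alpha}2\,V(t)\,d\mu .$$
Summing over the switchings of each relay and applying Fubini's theorem gives the usual energy balance $\int_0^tu\dot y=E(t)+W(t)$; cf. [20].

Fix $s$ and $t$, in either order, and let $S_\pm=\{r(s)-r(t)=\pm1\}$. Each relay in $S_\pm$ switches at least once between the two instants. Therefore
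$$E(s)-E(t)-u(t)(y(s)-y(t))+|W(s)-W(t)|\ge\int_{S_+}(\beta-u(t))\,d\mu+\int_{S_-}(u(t)-\alpha)\,d\mu .$$
On $S_+$ we have $r(t)=0$, so $\beta>u(t)$. The bound on the marginal then gives
$$\int_{S_+}(\beta-u(t))\,d\mu\ge\int_0^\infty(\mu(S_+)-k\lambda)_+\,d\lambda=\frac{\mu(S_+)^2}{2k}.$$
The same estimate holds for $S_-$. Since $y(s)-y(t)=\mu(S_+)-\mu(S_-)$, we obtain
$$E(s)-E(t)-\langle u(t),y(s)-y(t)\rangle+|W(s)-W(t)|\ge\frac{|y(s)-y(t)|^2}{2k}. \tag{9}$$

For a network, add the functions $E$ and $W$ of its elements. Inequality (9) persists because all the $W_i$ are nondecreasing and $|\sum b_i\xi_i|^2\le k\sum\xi_i^2/k_i$. With $F=E-|y|^2/(2k)$, the energy balance becomes (7) and (9) becomes (8).

If $u$ is bounded, the relays that ever switch lie in a bounded set of finite measure. Thus $y$ and $F$ are bounded. If $W$ is also bounded, almost every relay switches finitely often, and $y$ converges by dominated convergence. ∎

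Taking $s=t+\tau$ in (7) and (8) gives
$$\int_t^{t+\tau}\langle v(s)-v(t),\dot y(s)\rangle\,ds\ge0\qquad(\tau>0). \tag{10}$$
Dividing by $\tau^2$ and letting $\tau\downarrow0$ shows that $\langle\dot v,\dot y\rangle\ge0$ almost everywhere.

### B. Duhem operator and test pairs

Write $\dot u_+=\max(\dot u,0)$ and $\dot u_-=\min(\dot u,0)$. A *monotone CCW Duhem operator* is given by
$$\dot y=f_1(y,u)\dot u_++f_2(y,u)\dot u_-,$$
where $f_1,f_2$ are bounded, nonnegative and $C^1$, and $\oint u\,dy>0$ for every periodic input-output pair with nonconstant $y$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A smooth function on $\mathbb T$ is *unimodal* if it has exactly two critical points, both nondegenerate. This property is open in $C^2$.

A *test pair* is a pair $(p,z)$ of smooth real functions on $\mathbb T$ with
$$\dot z=f_1(p)\dot p_++f_2(p)\dot p_- .$$
Here $f_1,f_2\ge0$ are smooth, not identically zero, and supported in compact intervals $U_1,U_2$. These intervals lie in the range of $p$, contain no critical value of $p$, and satisfy $\max U_2<\min U_1$. The pair is called unimodal if $p$ is. Test pairs are preserved by time shifts, by adding constants, and by positive scaling of $z$.

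Test pairs have the following realizations.

- **Every test pair is an input-output pair of a monotone CCW Duhem operator.** Use the same $f_1$ and $f_2$. For $\lambda$ strictly between $U_2$ and $U_1$ we have $(u-\lambda)\dot y\ge c|\dot y|$, so loops have positive area.
- **Every unimodal test pair is an input-output pair of a saturating Preisach operator.** In this case periodicity gives $\int f_1=\int f_2$. Use the smooth, compactly supported density $f_2(\alpha)f_1(\beta)/\int f_1$, and start the relays in their periodic regime.

### C. Classification of the multipliers

Let $\mathcal C$ be either the class of unimodal test pairs or the class of all test pairs. Let $\mathcal T_N$ be the space of real trigonometric polynomials with zero mean and degree at most $N$. Hats denote Fourier coefficients. Call $(M_1,\dots,M_N)\in\mathbb C^N$ *admissible* if
$$\operatorname{Re}\sum_{n=1}^NM_n\overline{\hat p_n}\,\hat z_n\ge0\quad\text{for all }(p,z)\in\mathcal C\text{ with }p\in\mathcal T_N .$$

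**Proposition III.2.** Suppose that a nonzero admissible vector is given for every $N$. After positive rescaling, a subsequence converges componentwise to $(M(n))_{n\ge1}$ for some nonzero $M\in\mathcal M$. If $\mathcal C$ is the class of all test pairs, $M$ can be taken of the form (3).

*Proof.* **Step 1: compactness.** Given an admissible vector, define a real functional $\ell$ on $\mathcal T_N+\mathbb R$ by $\ell(1)=0$ and $\ell(\cos nt)+j\ell(\sin nt)=\overline{M_n}$. Put $Lp(t)=\ell(p(t+\cdot))$. Admissibility says that
$$\int_{\mathbb T}z\,Lp\ge0. \tag{11}$$

Let $p$ be unimodal. Take $s_1$ on its rising arc and $s_2$ on the following falling arc, with $p(s_1)>p(s_2)$. Let $f_1$ and $f_2$ be probability densities concentrating at $p(s_1)$ and $p(s_2)$. Then $z$ tends boundedly to the indicator of $(s_1,s_2)$, so
$$\int_{s_1}^{s_2}Lp\ge0. \tag{12}$$
Shrinking this interval to the maximum point gives
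$$\ell(p)\ge0\quad\text{if }p\text{ is unimodal with its maximum at }0. \tag{13}$$

There is an absolute constant $\varepsilon_0>0$ such that $\cos\pm g$ is unimodal with its maximum at $0$ whenever $\dot g(0)=0$ and $\|g\|_{C^2}\le\varepsilon_0$. For such $g$, (13) gives $|\ell(g)|\le\ell(\cos)$. Subtracting $\dot g(0)\sin$ from a general $g$, we find
$$|\ell(g)|\le c\,|M_1|\,\|g\|_{C^2},$$
with $c$ independent of $N$.

Thus $M_1\ne0$, and we normalize $|M_1|=1$. A diagonal subsequence converges on all trigonometric polynomials. The limit extends to a nonzero bounded functional on $C^2(\mathbb T)$, again denoted by $\ell$. It satisfies (11) for all pairs in $\mathcal C$, since $p$ can be approximated in $C^2$ while $f_1$ and $f_2$ are kept fixed.

Inequalities (12) and (13) also extend to functions with flat parts. Let $p$ be smooth, nondecreasing on $[t_0,t_1]$ and nonincreasing on $[t_1,t_0+2\pi]$. Then (12) holds when $t_0<s_1<t_1<s_2<t_0+2\pi$ and $p(s_1)>p(s_2)$, and (13) holds when $t_1=0$. To see this, add a small unimodal function with the same turning points and pass to the limit.

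**Step 2: representation.** If $g$ is a nonnegative single-peaked bump that vanishes near $0$, then (13) applied to $-g$ gives $\ell(g)\le0$. By mollification, the same holds for every smooth $g\ge0$ that vanishes near $0$. Hence there is a nonnegative measure $\nu$ on $(-\pi,\pi]\setminus\{0\}$ with $\ell(g)=-\int g(-\tau)\,\nu(d\tau)$ for all smooth $g$ that vanish near $0$.

Cutting off $1-\cos t$ at scale $\varepsilon$ around $0$ produces a family that is bounded in $C^2$. Thus $\int\tau^2d\nu<\infty$. The functional
$$g\mapsto\ell(g)-\int\big(g(0)-g(-\tau)-\tau\dot g(0)\big)\,\nu(d\tau)$$
has order at most two, is supported at $0$, and annihilates constants. Consequently, for some real $\sigma$ and $\theta_0$,
$$Lp(t)=-\sigma\ddot p(t)-\theta_0\dot p(t)+\int\big(p(t)-p(t-\tau)-\tau\dot p(t)\big)\,\nu(d\tau). \tag{14}$$
Apply (13) to $\varepsilon^2\psi(t/\varepsilon)$, where $\psi$ is an even single-peaked bump with $\ddot\psi(0)<0$. The integral term tends to zero by dominated convergence, so $\sigma\ge0$.

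**Step 3: the Popov term.** Let $\eta$ be a smooth probability density supported in $(\varepsilon,2\varepsilon)$. On $\mathbb T$, put
$$p(t)=\int\eta(s)\,\mathbf 1_{(\pi,2\pi)}(t-s)\,ds .$$
Then $p=1$ near $0$ and $p=0$ near $\pi$. Inequality (12) applies with $s_1=0$, $s_2=\pi$, $t_0=-\pi+\varepsilon/2$ and $t_1=\varepsilon/2$.

Write $\|s\|$ for the distance from $s$ to $2\pi\mathbb Z$. Since $\int_0^\pi\mathbf 1_{(\pi,2\pi)}(t-s)\,dt=\|s\|$, formula (14) gives
$$0\le\theta_0+\iint\big(s+\tau-\|s+\tau\|\big)\,\eta(s)\,ds\,\nu(d\tau).$$
The bracket equals $2(s+\tau-\pi)_+$ for $\tau>0$ and $-2(|\tau|-s)_+$ for $\tau<0$. Letting $\varepsilon\downarrow0$, we obtain
$$\theta:=\theta_0-2\int_{\tau<0}|\tau|\,\nu(d\tau)\ge0 .$$
In particular, $\int\kappa\,d\nu<\infty$. Formula (14) now says that $Le^{jnt}=\overline{M(n)}e^{jnt}$, with $M$ given by (4).

**Step 4: all test pairs.** Let $I=(t_1,t_2)$ be a short arc, and let $g\ge0$ be smooth, nonzero and supported in $I$. Let $p_0$ vanish except for two narrow peaks away from the support of $g$: one of height $4$ at $t_1$ and one of height $2$ at $t_2$. Take $f_1$ supported near $3$ with integral $1$, and $f_2$ supported near $1$ with integral $1/2$.

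The output $z$ gains $1$ and loses $1/2$ at the first peak, and it loses $1/2$ at the second. It is therefore periodic. Moreover, $(p_0-\lambda g,z)$ is a test pair for every $\lambda>0$. Letting $\lambda\to\infty$ in (11) gives $\int z\,Lg\le0$.

As the peaks narrow, $z$ tends boundedly to $\frac12\mathbf 1_I$. Hence, by (14),
$$0\ge\int_ILg=\iint_{\mathbb T\setminus I}g(t-\tau)\,dt\,\nu(d\tau)\ge\nu\{|\tau|\ge|I|\}\int g .$$
Since $I$ can be arbitrarily short, $\nu=0$. ∎

## IV. Linear system with CCW hysteresis

We first prove sufficiency, for a plant of any dimension.

**Theorem IV.1.** Let $\Phi$ be a Preisach network of slope at most $k$, and put $H=G+k^{-1}I$. Suppose that some $M\in\mathcal M$ with $\theta>0$ satisfies
$$\overline{M(\omega)}H(j\omega)+M(\omega)H(j\omega)^*\ge0\quad\text{for all }\omega>0. \tag{15}$$
Then every bounded solution of (6) converges. If the operators are saturating, every solution is bounded.

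*Proof.* The last assertion holds because $y$ is bounded and $A$ is Hurwitz.

Consider a bounded solution, and let $v,F,W$ be as in Proposition III.1. We have $v=Cx-(D+k^{-1}I)y$. The inequality $\langle\dot v,\dot y\rangle\ge0$ gives $|\dot y|\le k|C\dot x|$. Thus $y$ and $v$ are bounded and Lipschitz.

For $T>2$, let $\chi$ be the piecewise linear cutoff that equals $1$ on $[1,T]$ and $0$ outside $[0,T+1]$. Put $\tilde y=\chi y$, and let $\tilde v=-H\tilde y$ be the response from zero initial state. Both signals belong to $H^1(\mathbb R)$, and both are bounded and Lipschitz uniformly in $T$. Since $A$ is Hurwitz, there is $\gamma>0$ such that
$$|\tilde v-v|+|\dot{\tilde v}-\dot v|\le ce^{-\gamma t}\quad\text{on }[1,T]. \tag{16}$$
All constants below are independent of $T$ and $\tau$.

Define, with integrals over $\mathbb R$,
$$I_0=\int\langle\tilde v,\dot{\tilde y}\rangle,\qquad I_1=\int\langle\dot{\tilde v},\dot{\tilde y}\rangle,\qquad J_\tau=\int\langle\tilde v(t),\tilde y(t)-\tilde y(t+\tau)\rangle\,dt+|\tau|I_0 .$$
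From (7), (16) and $\langle\dot v,\dot y\rangle\ge0$ we get
$$I_0\ge W(T)-c,\qquad I_1\ge-c. \tag{17}$$

We claim that $J_\tau\ge-c\,\kappa(\tau)$. Let $S=\{t:\ t,\,t+\tau\in[1,T]\}$. The integrand in $J_\tau$ is bounded by $c\min(1,|\tau|)$. Outside $S$ it is supported on a set of length at most $2+3|\tau|$, so that part contributes at least $-c|\tau|$.

On $S$, by (8) and (16), the integrand is at least
$$F(t)-F(t+\tau)-|W(t+\tau)-W(t)|-c|\tau|e^{-\gamma t}.$$
Since $F$ is bounded and $W$ is nondecreasing, its integral over $S$ is at least $-|\tau|W(T)-c|\tau|$. By (17), the term $|\tau|I_0$ cancels the dissipation. Hence $J_\tau\ge-c|\tau|$ for all $\tau$.

For $0<\tau\le1$ we need a better bound. Use the identity
$$J_\tau=\int_{\mathbb R}\int_t^{t+\tau}\langle\tilde v(s)-\tilde v(t),\dot{\tilde y}(s)\rangle\,ds\,dt .$$
The inner integral is bounded by $c\tau^2$ and vanishes for $t\notin[-1,T+1]$. For $t\in[1,T-1]$ it is at least $-c\tau^2e^{-\gamma t}$, by (10) and (16). Thus $J_\tau\ge-c\tau^2$, which proves the claim.

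Let $Y$ be the Fourier transform of $\tilde y$. Parseval's identity and (15) give
$$\sigma I_1+\theta I_0+\int J_\tau\,\nu(d\tau)=-\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big[Y^*\,\overline MH\,Y\big]\,d\omega\le0 .$$
The interchange of integrals is justified by $|m_\tau|\le c\kappa(\tau)(1+\omega^2)$ and $\tilde y\in H^1$. It follows that $\theta W(T)\le c$ for all $T$. By Proposition III.1, $y$ converges, and then so does $x$. ∎

**Corollary IV.2.** Let $G$ be scalar and let $0<k_0\le\infty$. Suppose that some nonzero $M\in\mathcal M$ satisfies $\operatorname{Re}[\overline M(G+1/k_0)]\ge0$ for all $\omega>0$. Then, for any number of copies of $G$ and any Preisach network of slope at most $k<k_0$, every bounded solution converges.

In particular, either of the following conditions, imposed for all $\omega>0$, is sufficient:
$$\operatorname{Re}\big[(1-jq\omega)(G(j\omega)+1/k_0)\big]\ge0\quad\text{with a fixed }q\ge0,$$
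$$\operatorname{Re}\big[e^{-j\varphi}(G(j\omega)+1/k_0)\big]\ge0\quad\text{with a fixed }\varphi\in[0,\pi/2].$$

*Proof.* Apply Lemma II.1(c) with $g=G+1/k_0$ and $\varepsilon=1/k-1/k_0$, and then Theorem IV.1. The special cases follow from Lemma II.1(b). ∎

The first condition is a Popov criterion without a sector hypothesis. The second is a one-sided version of the off-axis circle criterion [13]. It joins the circle criterion at $\varphi=0$ to the sign condition on $\operatorname{Im}G$ at $\varphi=\pi/2$.

We now turn to necessity.

**Lemma IV.3.** Let $G$ be scalar, with $G(jn)\ne0$ for $1\le n\le N$, and let $\mathcal C$ be as in Section III-C. At least one of the following holds.

(a) There is an oscillation for $2N$ copies of $G$ and a network whose elements are the realizations of pairs in $\mathcal C$ given in Section III-B.

(b) There is a nonzero admissible vector with $\operatorname{Re}[\overline{M_n}G(jn)]\ge0$ for $1\le n\le N$.

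*Proof.* For a test pair $(p_i,z_i)$, the function $h_i=\max(\dot z_i,0)$ is smooth. We first choose finitely many unimodal pairs with $p_i\in\mathcal T_N$, indexed by $i\in\mathcal I_0$, such that
$$\{p_i:\ i\in\mathcal I_0,\ h_i(t)>0\}\ \text{ spans }\mathcal T_N\text{ for every }t. \tag{18}$$
To achieve this near a given $t_0$, take a basis of $\mathcal T_N$ made of small perturbations of $\sin(t-t_0)$, with $f_1$ positive near $0$. Finitely many such neighbourhoods cover $\mathbb T$.

Put $\Gamma(p,z)=(\overline{\hat p_n}\hat z_n)_{n=1}^N$. Let $K_1$ consist of all vectors
$$\varepsilon\sum_{i\in\mathcal I_0}\Gamma(p_i,z_i)+\sum\Gamma(p,z),$$
where $\varepsilon>0$ and the second sum runs over finitely many pairs in $\mathcal C$ with $p\in\mathcal T_N$. Let
$$K_2=\big\{(-a_n^2/G(jn))_{n=1}^N:\ a_n>0\big\}.$$
Both sets are convex cones.

If they are disjoint, some nonzero functional $\zeta\mapsto\operatorname{Re}\sum M_n\zeta_n$ is nonnegative on $K_1$ and nonpositive on $K_2$. Letting $\varepsilon\downarrow0$ shows that $(M_n)$ is admissible. The inequality on $K_2$ gives $\operatorname{Re}[M_n/G(jn)]\ge0$ for each $n$, which is (b).

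Suppose that the cones meet. After rescaling the outputs, we obtain a finite family of pairs, including those in (18), with
$$\sum_i\overline{\hat p_{i,n}}\,\hat z_{i,n}=-a_n^2/G(jn),\qquad1\le n\le N .$$
Identify $\mathbb R^{2N}$ with $\mathbb C^N$ and define
$$u(t)=(a_ne^{jnt})_n,\qquad y(t)=\Big(-\frac{a_ne^{jnt}}{G(jn)}\Big)_n,\qquad b_i(\xi)=\Big(\frac{2\,\overline{\hat p_{i,n}}\,e^{-jn\xi}}{a_n}\Big)_n .$$
Then $u$ is the periodic response of $2N$ copies of $G$ to $-y$. Direct calculation gives
$$\langle b_i(\xi),u(t)\rangle=p_i(t+\xi),\qquad y(t)=\frac1{4\pi}\sum_i\int_0^{2\pi}b_i(\xi)\,z_i(t+\xi)\,d\xi . \tag{19}$$

It remains to replace the integral by a finite sum without any error. For $\xi_l=2\pi l/Q$, put
$$y_Q(t)=\frac1{2Q}\sum_i\sum_{l=0}^{Q-1}b_i(\xi_l)\,z_i(t+\xi_l),\qquad e=y-y_Q .$$
The integrand in (19) is smooth and periodic, so $\|e\|_{C^1}=O(Q^{-2})$. By (18), the real matrix
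$$P(t)=\sum_{i\in\mathcal I_0}h_i(t)^2\,b_i(0)b_i(0)^T$$
is positive definite. For $i\in\mathcal I_0$, set $e_i=h_i^2\langle b_i(0),P^{-1}e\rangle$. Then
$$\sum_{i\in\mathcal I_0}b_i(0)e_i=e,\qquad|\dot e_i|\le cQ^{-2}h_i .$$

For large $Q$ we therefore have $\frac12h_i\le h_i+2Q\dot e_i\le2h_i$. The function $p_i$ is a diffeomorphism on its rising arc. Hence $h_i+2Q\dot e_i=\tilde f_1(p_i)(\dot p_i)_+$ for a smooth $\tilde f_1\ge0$ with the same support as $f_1$. It follows that $(p_i,z_i+2Qe_i)$ is again a unimodal test pair.

Use these corrected outputs in the terms of $y_Q$ with $l=0$ and $i\in\mathcal I_0$. The sum then equals $y$ exactly. By the first identity in (19), it is the output of a finite network driven by $u$. This proves (a). ∎

**Theorem IV.4.** Let $G$ be scalar, with $A$ Hurwitz and $D\ge0$. The following are equivalent.

1. For any number of copies of $G$ and any network of saturating Preisach operators, every solution converges.
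2. For any number of copies of $G$, no network of Preisach operators with smooth, compactly supported densities has an oscillation.
3. Some nonzero $M\in\mathcal M$ satisfies $\operatorname{Re}[\overline{M(\omega)}G(j\omega)]\ge0$ for all $\omega>0$.

*Proof.* Every network has a finite slope, so Corollary IV.2 with $k_0=\infty$ gives $3\Rightarrow1$. The implication $1\Rightarrow2$ is immediate.

Assume 2. We may suppose that $G\not\equiv0$. For all but countably many $\omega_0>0$, we have $G(jn\omega_0)\ne0$ for all $n\ge1$. By rate independence, $G(\omega_0s)$ also has property 2. Apply Lemma IV.3 to this plant and the class of unimodal pairs. Alternative (b) must hold for every $N$.

The cone $\mathcal M$ is invariant under scaling of the frequency. Proposition III.2 therefore gives $M^{\omega_0}\in\mathcal M_1$ with
$$\operatorname{Re}\big[\overline{M^{\omega_0}(n\omega_0)}\,G(jn\omega_0)\big]\ge0\quad\text{for all }n\ge1 .$$
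Let $\omega_0\to0$. By Lemma II.1(a), a subsequence converges locally uniformly to some $M\in\mathcal M_1$. This limit satisfies 3. ∎

**Theorem IV.5.** Let $G$ be scalar, with $A$ Hurwitz and $D\ge0$. The following are equivalent.

1. For any number of copies of $G$, no network of monotone CCW Duhem operators has an oscillation.
2. There are $\sigma,\theta\ge0$, not both zero, such that
$$\sigma\omega\operatorname{Re}G(j\omega)+\theta\operatorname{Im}G(j\omega)\ge0\quad\text{for all }\omega>0. \tag{20}$$

*Proof.* For $1\Rightarrow2$, repeat the preceding proof with the class of all test pairs. By Proposition III.2, each $M^{\omega_0}$ has the form (3) with $\sigma+\theta=1$. So does the limit, which gives (20).

Conversely, assume (20) and suppose that an oscillation exists. The functions $f_1,f_2$ of each element are bounded and nonnegative, so $\langle\dot u,\dot y\rangle\ge c|\dot y|^2$. Since $D\ge0$, this implies that $\dot y$ is bounded. Both $\oint\langle\dot u,\dot y\rangle\,dt$ and $\oint\langle u,\dot y\rangle\,dt$ are positive, the latter by the CCW property. But Parseval's identity and (20) give
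$$\sigma\oint\langle\dot u,\dot y\rangle\,dt+\theta\oint\langle u,\dot y\rangle\,dt\le0,$$
a contradiction. ∎

Condition 3 of Theorem IV.4 has two graphical consequences. It forces the Nyquist locus $\{G(j\omega):\omega>0\}$ to avoid the open third quadrant. Conversely, it holds whenever the convex hull of that locus avoids the quadrant, by separation and Lemma II.1(b).

Applying Theorem IV.4 to $G+1/k$ shows that (2) with finite $k$ is exact for the relations $y=\Phi(u-y/k)$, where $\Phi$ ranges over saturating Preisach networks. We do not claim necessity for the networks of slope at most $k$.

## V. Linear system with CW hysteresis

Let $\Phi$ be a scalar Preisach operator of slope at most $k$. We call
$$\Psi(u)=ku-\Phi(u)$$
a *CW Preisach operator of stiffness $k$*. Examples are the elastic-plastic element and the Maxwell-slip model of friction. For this class the multiplier enters without conjugation.

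**Theorem V.1.** Consider the scalar loop (6) with $D=0$ and $y=\Psi(u)$, where $\Psi$ has stiffness $k>0$. Assume that $A$ and $A-kBC$ are Hurwitz. Suppose that, for some $k_0\in(k,\infty]$ and some nonzero $M\in\mathcal M$,
$$\operatorname{Re}\big[M(\omega)(G(j\omega)+1/k_0)\big]\ge0\quad\text{for all }\omega>0 .$$
Then every bounded solution converges. If $\Psi$ has bounded output, every solution is bounded.

*Proof.* Put $H=G+1/k$. The two Hurwitz assumptions imply that $H(j\omega)\ne0$. Lemma II.1(c), applied to the conjugate of $G+1/k_0$, gives $M'$ with $\theta>0$ and $\operatorname{Re}[M'H]\ge0$.

The loop reads $\dot x=(A-kBC)x+B\Phi(Cx)$. This is (6) for the operator $\Phi$ and the plant $G'=-G/(1+kG)$. Since $G'+1/k=1/(k^2H)$,
$$\operatorname{Re}\big[\overline{M'}(G'+1/k)\big]=\frac{\operatorname{Re}[M'H]}{k^2|H|^2}\ge0 .$$
Theorem IV.1 now applies. The last assertion holds because $A$ is Hurwitz. ∎

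## VI. Controller design

Suppose that a stable scalar plant $G_0$ has a Preisach actuator or sensor and is controlled by a stable controller $K$. In both configurations the operator sees $G=G_0K$, which we take to be strictly proper. The frequency conditions of Corollary IV.2 and Theorem V.1 use only the orientation of the hysteresis and its slope or stiffness. They are linear in $K$ for fixed $M$, and linear in $(\sigma,\theta,\nu)$ for fixed $K$. Sums of the multipliers $\omega^2/(\lambda-j\omega)$ provide a rational family to search over.

In the following case even the stiffness need not be known.

**Corollary VI.1.** Consider a unit mass under PID control,
$$\ddot u+k_d\dot u+k_pu+k_i\zeta=-\Psi(u),\qquad\dot\zeta=u,$$
where $\Psi$ is any CW Preisach operator with bounded output. If $k_d,k_p,k_i>0$ and $k_dk_p>k_i$, then every solution converges and $u(t)\to0$.

*Proof.* Here $G(s)=s/\Delta(s)$ with $\Delta(s)=s^3+k_ds^2+k_ps+k_i$. The polynomials $\Delta(s)$ and $\Delta(s)+ks$ are Hurwitz for every $k>0$. For $k_i/k_p\le\lambda\le k_d$,
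$$\operatorname{Re}\big[(\lambda+j\omega)G(j\omega)\big]=\frac{\omega^2\big[(\lambda k_p-k_i)+(k_d-\lambda)\omega^2\big]}{|\Delta(j\omega)|^2}\ge0 .$$
Apply Theorem V.1 with $M=\omega^2/(\lambda-j\omega)$ and $k_0=\infty$. Since both $\zeta$ and $\dot\zeta=u$ converge, the limit of $u$ is zero. ∎

Thus every tuning that stabilizes the frictionless mass also regulates it under any friction in this class. The corresponding statement for Coulomb friction is proved in [21].

## VII. Numerical example

For $k>0$, consider the stable plant
$$G_k(s)=\frac{(s+1)^3}{(s+1)^3+ks}.$$
The quantity $\operatorname{Re}[\overline MG_k]$ has the same sign as
$$\operatorname{Re}\Big[M(\omega)\Big(\frac{j\omega}{(1+j\omega)^3}+\frac1k\Big)\Big]. \tag{21}$$
For $M=\omega^2/(1-j\omega)$, this is nonnegative for every $k$, by the computation in Corollary VI.1.

For a multiplier of the form (3), put $X=\omega^2$. Nonnegativity of (21) becomes
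$$\sigma\Big[X(3-X)+\frac{(1+X)^3}k\Big]+\theta(3X-1)\ge0\quad\text{for all }X>0 .$$
Letting $X\to0$ gives $\theta\le\sigma/k$, so we may set $\sigma=1$. The choice $\theta=1/k$ is the best possible for $X>3$. It reduces the inequality to
$$X^2+3X+6\ge k(X-3),$$
which is automatic for $X\le3$. Hence a multiplier of the form (3) exists exactly when $k\le9+4\sqrt6\approx18.8$.

For every larger $k$, all solutions converge when copies of $G_k$ are coupled through saturating Preisach operators. Yet some finite network of monotone CCW Duhem operators makes copies of the same plant oscillate.

Expression (21) is also the CW test for the single PID loop with $k_d=k_p=3$ and $k_i=1$. There the multipliers (3) certify no stiffness above $9+4\sqrt6$, whereas Corollary VI.1 covers every stiffness.

## VIII. Conclusions

For networks of copies of a stable scalar plant with nonnegative feedthrough, the Preisach and Duhem models each have an exact frequency criterion. For monotone CCW Duhem operators, monotonicity and loop orientation already give the exact condition for the absence of oscillations. Preisach operators satisfy a further inequality between any two instants. It yields a larger cone of multipliers, which is exact for saturating networks and also improves the classical test for a single loop. Exact conditions for a fixed number of copies, or under a fixed slope bound, are not settled here.
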